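\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\M}{{\cal M}}
\newcommand{\J}{{\cal J}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\var}{\mathrm{var}}

\begin{document}
\title{The variance of local marginal likelihood estimates via nested loglinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Massam and Wang on discrete graphical models: the asymptotic variance of the one-hop relaxed marginal likelihood estimate is at least that of the two-hop estimate, which is at least that of the global maximum likelihood estimate. Each local estimate equals an ordinary maximum likelihood estimate on the full contingency table, in the model obtained by allowing all interactions outside the interior of the neighbourhood. These models contain the true distribution and shrink as the neighbourhood grows. This gives both consistency and the variance inequalities, in matrix form and for arbitrary nested neighbourhoods.
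\end{abstract}

\section{Introduction}
In a discrete graphical model with graph $G=(V,E)$, the loglikelihood of a sample of size $N$ is
$$\langle\theta,t\rangle-Nk(\theta),$$
where $\theta=(\theta_j,\,j\in J)$ is the canonical parameter and $t$ is a vector of marginal counts. Evaluating $k$ involves a sum over the whole contingency table, so the maximum likelihood estimate (mle) $\hat\theta$ is out of reach for most large graphs. Following the work of Wiesel and Hero (2012) and Meng, Wei, Wiesel and Hero (2013) on Gaussian models, Massam and Wang (2013) proposed to fit instead a relaxed marginal model to the variables within distance one, or two, of a vertex $v$. They proved that the resulting estimates are consistent. Their main result, Theorem 2 of that paper, is that
\begin{equation}\label{main}
\var(\hat\theta_j^{\M_{1,v}})\;\geq\;\var(\hat\theta_j^{\M_{2,v}})\;\geq\;\var(\hat\theta_j)
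\end{equation}
for every component $\theta_j$ estimated by the one-hop model, the variances being asymptotic.
\vspace{3mm}

The difficulty is that the three estimates come from three different tables, and that their parameter sets are not nested. Massam and Wang (2013) first relate the marginal parameters to $\theta$ by M\"obius inversion and a cancellation argument. They then augment the two-hop model, split its inverse information matrix by a formula from the theory of graphical models, and compare Schur complements. Meng et al. (2014) give a parallel proof in the Gaussian case. The shortest earlier argument we know is that of Mizrahi, Denil and de Freitas (2014b). They match marginal and global parameters through the uniqueness of normalized potentials, and then compare nested marginals by an appeal to the Cram\'er--Rao bound. Since the estimates are not unbiased, a proof of \eqref{main} on those lines needs an asymptotic form of that bound, with its hypotheses checked in the larger relaxed model. Finally, Massam and Wang (2015) showed that the local marginal estimates coincide with local conditional likelihood estimates. The efficiency of conditional likelihoods with blocks of different sizes had been studied by Liang and Jordan (2008).
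\vspace{3mm}

In this paper we move all the estimates to the same table. We show that a local estimate is exactly the mle in a \emph{completed} model for the full table, and that a smaller neighbourhood gives a larger completed model. Inequality \eqref{main} then says only that fitting superfluous parameters cannot reduce the variance. The argument uses no information bound, and never needs the parameters or the information matrix of a marginal or conditional distribution.

Both ingredients are classical, and both are proved below. For the comparison of nested models (Lemma \ref{nested}), see Altham (1984). The equality of the two estimates (Lemma \ref{equal}) is an instance of collapsibility in the sense of Asmussen and Edwards (1983), and its proof uses the factorization behind the identity of Massam and Wang (2015). The idea of an auxiliary model with added interactions is already present in the augmented model of Massam and Wang (2013). Also, Mizrahi et al. (2014a) join a local empirical margin to the exterior one to find when local and global estimates agree. What appears to be new is the use of the nesting of the completed models to prove \eqref{main}.
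\vspace{3mm}

For finite $N$ an mle may fail to exist, and we then give it an arbitrary value. We will see that, almost surely, all our estimates exist for large $N$. By the asymptotic variance of an estimate we mean the variance of the normal limit of $\sqrt N$ times its error.
\vspace{3mm}

Section 2 fixes the notation and treats nested models. Section 3 defines the local estimates and the completed models. The two theorems are in Section 4.

\section{Preliminaries}
\subsection{Discrete loglinear models}
Let $X=(X_v,\,v\in V)$, where $V$ is finite and $X_v$ takes values in a finite set $I_v$ with a distinguished level $0$. For $C\subseteq V$ put $I_C=\prod_{v\in C}I_v$, and write $I=I_V$. The restriction of a cell $i\in I$ to $C$ is $i_C$. The data are $N$ independent copies of $X$, and $n(i_C)$ is the number of them that fall in the marginal cell $i_C$. The table $I_\emptyset$ has a single cell.

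We use the baseline parametrization, as in Letac and Massam (2012). The support of $j\in I$ is $S(j)=\{v:\,j_v\neq0\}$. Let $f_j(i)$ equal $1$ if $i_{S(j)}=j_{S(j)}$ and $0$ otherwise. The interactions within $C$ are indexed by
$$F_C=\{j\in I:\ \emptyset\neq S(j)\subseteq C\}.$$
The constant $1$ and the indicators of the nonzero levels form a basis of the functions on $I_v$. Taking products over $v\in C$, we see that
\begin{equation}\label{basis}
\{1\}\cup\{f_j:\ j\in F_C\}\ \mbox{ is a basis of the functions of }i_C.
\end{equation}

For $\J\subseteq F_C$, the loglinear model on $I_C$ with $J$-set $\J$ consists of the distributions
$$p_\eta(i_C)=\exp\Big\{\sum_{j\in\J}\eta_jf_j(i_C)-k(\eta)\Big\},\qquad\eta\in\R^{\J},$$
where $k(\eta)$ makes the total mass equal to $1$. Its loglikelihood is $\langle\eta,t\rangle-Nk(\eta)$, with $t_j=n(j_{S(j)})$. The gradient and the Hessian of $k$ are the mean and the covariance matrix of $(f_j,\,j\in\J)$ under $p_\eta$. By \eqref{basis}, no nontrivial combination of the $f_j$ is constant. Hence $p_\eta$ determines $\eta$, the Hessian is positive definite, and the mle is unique when it exists.

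Let ${\cal D}$ be the generating class of a hierarchical model, and suppose that its members are nonempty complete subsets of $G$. The graphical model is the case where ${\cal D}$ contains all such subsets. The \emph{global model} is the model on $I$ with $J$-set
$$J=\{j\in I:\ S(j)\in{\cal D}\}.$$
We assume that $X$ follows this model with true parameter $\theta^*$, and we set $\theta^*_j=0$ for $j\in F_V\setminus J$.

\subsection{Nested models}
A set of indices used as a subscript selects a subvector or a principal submatrix. For symmetric matrices, $P\geq Q$ means that $P-Q$ is positive semidefinite. Let $K$ be the true covariance matrix of $(f_j(X),\,j\in F_V)$, and let $\hat\theta(\J)$ be the mle in the model on the full table $I$ with $J$-set $\J$.

\begin{lemma}\label{nested}
Let $J\subseteq\J\subseteq\J'\subseteq F_V$.
\begin{enumerate}
\item[(1.)] Almost surely, $\hat\theta(\J)$ exists for all large $N$ and converges to $\theta^*_{\J}$. Moreover $\sqrt N(\hat\theta(\J)-\theta^*_{\J})$ converges in distribution to a centred normal vector with covariance $(K_{\J})^{-1}$.
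\item[(2.)] $[(K_{\J'})^{-1}]_{\J}\geq(K_{\J})^{-1}$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.}
(1.) Since $\J\supseteq J$, the true distribution lies in the model and has parameter $\theta^*_{\J}$. Thus $t/N$ is an average of independent copies of a vector with mean $\mu=\nabla k(\theta^*_{\J})$ and covariance $K_{\J}=\nabla^2k(\theta^*_{\J})$. By the inverse function theorem, $\nabla k$ has a smooth inverse $\psi$ near $\mu$, with derivative $(K_{\J})^{-1}$ at $\mu$. When $t/N$ is near $\mu$, the point $\psi(t/N)$ solves the likelihood equation and, by concavity, is the mle. The strong law of large numbers gives the first assertion. The central limit theorem and the delta method give the second.

(2.) For $c\in\R^{\J}$, completing the square gives
$$c^{\top}(K_{\J})^{-1}c=\max_{u\in\R^{\J}}\big\{2\langle c,u\rangle-u^{\top}K_{\J}\,u\big\}.$$
If we replace $\J$ by $\J'$ and pad $c$ with zeros, the same function is maximized over a larger space.
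$\square$

\section{The local estimator and its completion}
\subsection{The relaxed marginal models}
Given $\M\subseteq V$, its \emph{interior} and its \emph{buffer} are
$$\A=\{w\in\M:\ \mbox{every neighbour of $w$ lies in }\M\},\qquad\B=\M\setminus\A.$$
The components of $\theta$ to be estimated from the $\M$-marginal table are indexed by
$$J_{\M}=\{j\in J:\ S(j)\subseteq\M,\ S(j)\not\subseteq\B\}=\{j\in J:\ S(j)\cap\A\neq\emptyset\}.$$
The two descriptions agree because a complete set that meets $\A$ is contained in $\M$.

The \emph{relaxed marginal model} of Massam and Wang (2013) is the model on $I_{\M}$ with $J$-set $J_{\M}\cup F_{\B}$. The \emph{local estimate} $\hat\theta^{\M}$ is the $J_{\M}$-subvector of its mle. The one-hop and two-hop estimates correspond to the sets $\M_{1,v}$ and $\M_{2,v}$ of vertices at distance at most one and at most two from $v$. For $\M=V$ the buffer is empty, so $\hat\theta^V$ is the global mle $\hat\theta$.

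\subsection{The completed models}
The \emph{completed model} of $\M$ is the model on the full table $I$ with $J$-set
\begin{equation}\label{completed}
\tilde J_{\M}=J\cup F_{V\setminus\A}=J_{\M}\cup F_{V\setminus\A}.
\end{equation}
It adds to the global model every interaction that avoids $\A$. It serves only in the proofs and never has to be fitted.

\begin{lemma}\label{equal}
If $\hat\theta(\tilde J_{\M})$ exists, then $\hat\theta^{\M}$ exists and is the $J_{\M}$-subvector of $\hat\theta(\tilde J_{\M})$.
\end{lemma}
\noindent{\bf Proof.}
Consider the model on $I_{\A\cup C}$ with $J$-set $J_{\M}\cup F_C$. It is the relaxed model for $C=\B$ and the completed model for $C=V\setminus\A$. Write $\alpha$ for the $J_{\M}$-subvector of its parameter, and put
$$w_\alpha(i_{\M})=\exp\sum_{j\in J_{\M}}\alpha_jf_j(i_{\M}),\qquad Z_\alpha(i_{\B})=\sum_{i_{\A}}w_\alpha(i_{\A},i_{\B}).$$
By \eqref{basis}, the model consists of all probability distributions of the form $w_\alpha(i_{\M})\,g(i_C)$ with $g>0$. In both cases $\B\subseteq C$, so $r=Z_\alpha g$ is again an arbitrary positive function of $i_C$, and the total mass is $\sum_{i_C}r(i_C)$. The model is therefore parametrized by $\alpha\in\R^{J_{\M}}$ and a positive probability distribution $r$ on $I_C$, which vary independently. Its loglikelihood is
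$$\sum_{i_{\M}}n(i_{\M})\log\frac{w_\alpha(i_{\M})}{Z_\alpha(i_{\B})}\;+\;\sum_{i_C}n(i_C)\log r(i_C).$$
The first sum involves only $\alpha$ and is the same for both choices of $C$. The second involves only $r$, and attains its maximum exactly when all the counts $n(i_C)$ are positive.

If the mle exists for $C=V\setminus\A$, its component $\alpha$ is thus the unique maximizer of the first sum, and all the counts $n(i_{V\setminus\A})$ are positive. Then all the $n(i_{\B})$ are positive as well, so the mle exists for $C=\B$ and has the same $\alpha$.
$\square$
\vspace{2mm}

\noindent{\bf Example.} Take binary variables on the cycle with successive vertices $1,\dots,6$, and let $v=1$. The maximal generators of the models are as follows.
\begin{center}
\begin{tabular}{|c|c|l|l|}
\hline
$\M$&$\A$&relaxed model&completed model\\
\hline
$\M_{1,v}$&$\{1\}$&$12,\ 16,\ 26$&$12,\ 16,\ 23456$\\
$\M_{2,v}$&$\{1,2,6\}$&$12,\ 16,\ 23,\ 56,\ 35$&$12,\ 16,\ 23,\ 56,\ 345$\\
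$V$&$V$&$12,\ 16,\ 23,\ 56,\ 34,\ 45$&$12,\ 16,\ 23,\ 56,\ 34,\ 45$\\
\hline
\end{tabular}
\end{center}
No two of the relaxed models have nested $J$-sets. The completed models form a decreasing chain, of dimensions $34$, $14$ and $12$.

\section{Properties of the local estimates}
\begin{theorem}\label{consistency}
For every $\M\subseteq V$, almost surely $\hat\theta^{\M}$ exists for all large $N$ and converges to $\theta^*_{J_{\M}}$. Moreover $\sqrt N(\hat\theta^{\M}-\theta^*_{J_{\M}})$ converges in distribution to a centred normal vector with covariance
$$\Sigma^{\M}=\big[(K_{\tilde J_{\M}})^{-1}\big]_{J_{\M}}.$$
\end{theorem}
\noindent{\bf Proof.}
Since $\tilde J_{\M}\supseteq J$, part (1.) of Lemma \ref{nested} applies to $\hat\theta(\tilde J_{\M})$. By Lemma \ref{equal}, its $J_{\M}$-subvector is $\hat\theta^{\M}$.
$\square$
\vspace{2mm}

Each $j\in J$ belongs to $J_{\M_{1,v}}$ and $J_{\M_{2,v}}$ for every $v\in S(j)$. Hence an estimate of the whole of $\theta$ assembled from the one-hop or two-hop estimates is consistent, which is Theorem 1 of Massam and Wang (2013). We now come to their Theorem 2.

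\begin{theorem}\label{variance}
If $\M\subseteq\M'\subseteq V$, then $J_{\M}\subseteq J_{\M'}$ and
$$\Sigma^{\M}\;\geq\;[\Sigma^{\M'}]_{J_{\M}}\;\geq\;[\Sigma^{V}]_{J_{\M}}.$$
In particular, \eqref{main} holds for every $v\in V$ and every $j\in J_{\M_{1,v}}$.
\end{theorem}
\noindent{\bf Proof.}
The interior of $\M$ is contained in that of $\M'$. Hence $J_{\M}\subseteq J_{\M'}\subseteq J$ and, by \eqref{completed},
$$\tilde J_{\M}\;\supseteq\;\tilde J_{\M'}\;\supseteq\;\tilde J_V=J.$$
Apply part (2.) of Lemma \ref{nested} to these two inclusions and restrict to the rows and columns in $J_{\M}$. For \eqref{main}, take $\M=\M_{1,v}$ and $\M'=\M_{2,v}$ and read off the diagonal entries.
$\square$
\vspace{2mm}

\noindent{\bf Remark.} Part (1.) of Lemma \ref{nested} is the standard asymptotic theory that the original proof also uses, and part (2.) is equivalent to its closing comparison of Schur complements. Lemma \ref{equal} replaces everything else: the M\"obius formula for the marginal parameters, the cancellation argument, the separate proof of consistency and the decomposition of the inverse information matrix.

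\section{Conclusion}
Fitting the relaxed model on a neighbourhood gives the same estimates as keeping all the data and dropping every constraint on the interactions that avoid the interior of that neighbourhood. The weaker model is still correct, so the estimates are consistent. Enlarging the neighbourhood restores constraints that the true distribution satisfies, so the asymptotic variance cannot increase. This holds for any hierarchical model and any increasing sequence of neighbourhoods, up to $V$ itself, where the estimate is the global mle.

\section{References}

\noindent Altham, P.M.E. (1984), Improving the precision of estimation by fitting a model, {\it J. Roy. Statist. Soc. B}, {\bf 46}, 118--119.
\vspace{2mm}

\noindent Asmussen, S. and Edwards, D. (1983), Collapsibility and response variables in contingency tables, {\it Biometrika}, {\bf 70}, 567--578.
\vspace{2mm}

\noindent Letac, G. and Massam, H. (2012), Bayes factors and the geometry of discrete hierarchical loglinear models, {\it Ann. Statist.}, {\bf 40}, 861--890.
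\vspace{2mm}

\noindent Liang, P. and Jordan, M.I. (2008), An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators, {\it International Conference on Machine Learning}.
\vspace{2mm}

\noindent Massam, H. and Wang, N. (2013), Distributed parameter estimation of discrete hierarchical models via marginal likelihoods, arXiv:1310.5666.
\vspace{2mm}

\noindent Massam, H. and Wang, N. (2015), A local approach to estimation in discrete loglinear models, arXiv:1504.05434.
\vspace{2mm}

\noindent Meng, Z., Wei, D., Wiesel, A. and Hero, A.O. III (2013), Distributed learning of Gaussian graphical models via marginal likelihoods, {\it International Conference on Artificial Intelligence and Statistics}, JMLR W\&CP {\bf 31}, 39--47.
\vspace{2mm}

\noindent Meng, Z., Wei, D., Wiesel, A. and Hero, A.O. III (2014), Marginal likelihoods for distributed parameter estimation of Gaussian graphical models, {\it IEEE Trans. Signal Process.}, {\bf 62}. Also arXiv:1303.4756.
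\vspace{2mm}

\noindent Mizrahi, Y.D., Denil, M. and de Freitas, N. (2014a), Linear and parallel learning of Markov random fields, {\it International Conference on Machine Learning}. Also arXiv:1308.6342.
\vspace{2mm}

\noindent Mizrahi, Y.D., Denil, M. and de Freitas, N. (2014b), Distributed parameter estimation in probabilistic graphical models, {\it Advances in Neural Information Processing Systems}, {\bf 27}. Also arXiv:1406.3070.
\vspace{2mm}

\noindent Wiesel, A. and Hero, A.O. III (2012), Distributed covariance estimation in Gaussian graphical models, {\it IEEE Trans. Signal Process.}, {\bf 60}, 211--220.

\end{document}
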